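# Stochastic Tame Bilevel Optimization: Local Solutions Without Nondegeneracy Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic simple bilevel optimization in $\mathbb R^d$ with smooth nonconvex objectives that are tame, for instance analytic or semialgebraic. Dynamic barrier methods guarantee approximate stationarity. We show that this does not prevent convergence to a point from which the upper-level objective decreases linearly along the lower-level solution set. We then prove that a single-sample Langevin method with a growing multiplier $\lambda$ converges to a set of true local solutions, almost surely whenever its iterates are bounded. The lower-level solution set may be arbitrarily singular. The multiplier must grow slowly enough, and the inverse temperature must satisfy $\log\lambda\ll\theta\le\lambda^{o(1)}$. Within our family of schedules both bounds are needed, so no power law works for all problems. The convergence theorem extends to any number of levels and, with randomized smoothing, to locally Lipschitz tame objectives.

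## 1 Introduction

We are concerned with the *stochastic simple bilevel program*
$$\min_{x\in\mathbb R^d}\{f(x)\colon\ x\in\operatorname{argmin} g\},\tag{P}$$
where $f=\mathbb E[f_\xi]$ and $g=\mathbb E[g_\zeta]$ are nonconvex and observed through stochastic gradients. The purpose of $f$ is to choose among the minimizers of $g$. We ask whether a stochastic gradient method can make this choice correctly, at least locally.

For convex problems, a vanishing Tikhonov weight performs the selection [2], also under noise [15, 18]. For nonconvex $g$, Boursier et al. [3] show that gradient flow with small weight decay approaches KKT points of the norm on the set of minimizers. They assume that this set is a manifold with nondegenerate normal Hessian, which is the Morse–Bott condition. It already fails for the two-parameter model $g(a,b)=(ab)^2$.

Without such a condition, the available guarantees concern stationarity. Cao et al. [6] showed that Dynamic Barrier Gradient Descent (DBGD) [13] makes both $\nabla g$ and $\nabla f+\lambda\nabla g$ small. Ahmadi et al. [1] and Cortild et al. [7] gave stochastic versions, and the latter ask what the right stochastic counterpart of a multiplier method is.

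Stationarity does not imply selection. We give a planar problem on which the method of [7] converges, from an open set of initial points, to a minimizer of $g$ that is not a local solution of (P). The cause is that $f+\lambda g$ has a spurious well for every $\lambda$. Our main geometric observation is that, for tame objectives, such wells have depth at most a negative power of $\lambda$, whereas true solutions lie in wells of constant depth. Noise can tell the two apart when its inverse temperature $\theta$ satisfies
$$\underbrace{\theta\gg\log\lambda}_{\text{true wells hold}}\qquad\text{and}\qquad\underbrace{\theta\le\lambda^{o(1)}}_{\text{spurious wells do not}}.$$
Table 1 places the resulting guarantee among earlier ones.

**Table 1.** Guarantees for (P). The first two rows are complexity bounds, and the last two are asymptotic.

| Method | Setting | Structure required | Guarantee |
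|---|---|---|---|
| DBGD [6] | Det | Smooth | Approximate stationarity |
| PR-SDBPG [1], SDBGD [7] | Sto | Smooth | Approximate stationarity |
| Small weight decay [3] | Det | Smooth, tame, Morse–Bott, $f$ the squared norm | KKT point on the manifold |
| LMD (this work) | Sto | Tame, locally Lipschitz | Local solutions, a.s. on bounded runs |

Our iteration is stochastic gradient Langevin dynamics [10, 21] applied to a penalized objective. What is new is the schedule and what it guarantees. Annealing with a growing penalty goes back to Geman et al. [11], who treat finite state spaces with a penalty that is logarithmic in time. Our multiplier grows polynomially in the iteration count. For a single objective, avoidance of strict saddles is studied in [19], hitting times in [24], and Langevin dynamics near singular minimizers in [16, 23]. Our probabilistic estimates use the path method of Holley, Kusuoka and Stroock [14] and the potential-theoretic viewpoint of Bovier et al. [4].

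**Contributions.** For smooth tame objectives, we prove that almost every bounded run of Langevin Multiplier Descent (LMD) converges to a set of local solutions, with rates for both objective values. No constraint qualification, Polyak–Łojasiewicz inequality or strict saddle property is assumed. We show that each of our three conditions on the schedule is needed, apart from one boundary value that we leave undecided. We also extend the convergence theorem to nonsmooth objectives and to hierarchies of any length. This answers the question of [7] when the criterion is convergence to local solutions. It does not improve the complexity of finding stationary points.

## 2 Problem Setup and Local Solutions

Throughout, $d\ge2$. We write $\mathbb B(x,r)$ for the open Euclidean ball and set $\mathbb B_R=\mathbb B(0,R)$. A continuous function is *tame* if its graph is subanalytic. The class contains the real-analytic and the continuous semialgebraic functions, and is closed under finite sums, products, maxima and compositions [9].

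**Assumption 2.1.** The functions $f$ and $g$ are tame and have locally Lipschitz gradients. The stochastic gradients $\nabla f_\xi$ and $\nabla g_\zeta$ are unbiased and have locally bounded second moments.

The next assumption serves only to keep the iterates bounded. It adds coercivity to the global conditions of [7].

**Assumption 2.2.** The gradients are globally Lipschitz, $\nabla f$ is bounded, $\inf f>-\infty$, and the variances are uniformly bounded. Moreover, $g$ is coercive and $\liminf_{\|x\|\to\infty}\|\nabla g(x)\|>0$.

Write $h=(g,f)$, and let $\preceq$ be the lexicographic order.

**Definition 2.3 (Local Solutions and Sinks).** A point $x$ is a *local solution* if $h(y)\succeq h(x)$ for all $y$ near $x$. A *sink* is a nonempty compact connected set $S$ on which $h$ takes a constant value $h(S)$, and such that $h\succ h(S)$ on $U\setminus S$ for some neighborhood $U$ of $S$.

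Thus $x$ is a local solution exactly when it solves (P) with both levels restricted to a neighborhood of $x$. Every point of a sink is a local solution, and a one-point sink is a strict local solution.

We call $q\in[1,d]$ a *degeneracy exponent* of $g$ if, for each $R$, the set $\{x\in\mathbb B_R\colon\|\nabla g(x)\|\le r\}$ is covered by $\mathcal O(r^{-q})$ balls of radius $r$ as $r\to0$. The choice $q=d$ is always valid. If $g\in C^2$, then any integer $q\in[1,d]$ that bounds $\dim\ker\nabla^2g$ at the critical points is also valid. Indeed, near each critical point, $d-q$ of the partial derivatives of $g$ extend to a $C^1$ chart.

## 3 Langevin Multiplier Descent

The method runs in epochs $n=1,2,\ldots$, and doubles the multiplier after each. It is specified by an exponent $p>1$ and by inverse temperatures $(\theta_n)$. We always take these to be *regular*, meaning that $1\le\theta_n\le\theta_{n+1}\le C\theta_n$ for some constant $C$. The multiplier, temperature, step-size and epoch length are
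$$\lambda_n=2^n,\qquad T_n=\frac1{\lambda_n\theta_n},\qquad\eta_n=T_n^{\,p+4},\qquad N_n=\lceil\lambda_n^p/\eta_n\rceil.\tag{1}$$
We have not tried to optimize the step-size.

**Algorithm 1 (LMD).** For $n=1,2,\ldots$, repeat the following $N_n$ times.

1. Draw independent $\xi_k$, $\zeta_k$ and $\omega_k\sim\mathcal N(0,I)$.
2. Form $\hat d_k=\nabla f_{\xi_k}(x_k)+\lambda_n\nabla g_{\zeta_k}(x_k)$.
3. Set $x_{k+1}=x_k-(\eta_n/\lambda_n)\hat d_k+\sqrt{2\eta_nT_n}\,\omega_k$, and increase $k$ by one.

Below, $n$ denotes the epoch containing $k$. The positive results are proved in Appendix A, and the negative ones in Appendix B.

**Theorem 3.1 (Convergence to Local Solutions).** *Let Assumption 2.1 hold, let $q$ be a degeneracy exponent of $g$, and suppose that*
$$\frac{\theta_n}{\log\lambda_n}\to\infty,\qquad\frac{\log\theta_n}{\log\lambda_n}\to0,\qquad p>\frac{q+1}2.\tag{2}$$
*Then, almost surely on the event that $(x_k)$ is bounded, there is a sink $S$ such that $\operatorname{dist}(x_k,S)\to0$ and*
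$$|g(x_k)-g(S)|=\mathcal O\Big(\frac{\log\lambda_n}{\lambda_n\theta_n}\Big),\qquad|f(x_k)-f(S)|=\mathcal O\Big(\frac{\log\lambda_n}{\theta_n}\Big).\tag{3}$$
*Every sink occurs as $S$ with positive probability. Under Assumption 2.2, $(x_k)$ is almost surely bounded.*

For example, $p=d$ and $\theta_n=2^{\sqrt n}$ satisfy (2) for every problem in dimension $d$. A problem-dependent choice gives polynomial rates at both levels.

**Corollary 3.2 (Polynomial Rates).** *Let Assumptions 2.1 and 2.2 hold, and let $p>(q+1)/2$. There is $\alpha_0>0$, depending on the problem and on $p$, with the following property. If $\theta_n=\lambda_n^\alpha$ and $0<\alpha\le\alpha_0$, then almost surely the iterates converge to a sink and (3) holds. Both gaps then decay as a power of $k$.*

The next result shows that $\alpha_0$ cannot be chosen uniformly.

**Theorem 3.3 (Necessity).** *Let $p>1$ and let $(\theta_n)$ be regular. In each case below, there is a problem on $\mathbb R^d$ that satisfies Assumptions 2.1 and 2.2, has exact gradients, and produces the stated behavior from every initial point.*

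1. ***(Too Hot)*** *If $\liminf\theta_n/\log\lambda_n<\infty$, then almost surely $(x_k)$ does not converge to the unique local solution.*
2. ***(Too Cold)*** *If $\liminf\log\theta_n/\log\lambda_n>0$, then with positive probability $(x_k)$ converges to a point from which $f$ decreases linearly along a segment in $\operatorname{argmin}g$.*
3. ***(Too Fast)*** *If $\log\theta_n/\log\lambda_n\to0$ and $p<(d+1)/2$, then the conclusion of case 2 holds.*

*Consequently, suppose that $\log\theta_n/\log\lambda_n$ has a limit and that $p\ne(d+1)/2$. Then LMD converges almost surely to a sink on all problems satisfying both assumptions if and only if (2) holds with $q=d$.*

We finally consider $m\ge2$ objectives $h=(h_1,\ldots,h_m)$, listed by decreasing priority. Definition 2.3 applies unchanged. Take regular sequences $(\theta_{j,n})_n$ with $\theta_{1,n}=\lambda_n$, and set
$$w_{j,n}=\theta_{j,n}\theta_{j+1,n}\cdots\theta_{m,n},\qquad T_n=1/w_{1,n}.$$
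With $\eta_n$ and $N_n$ as in (1), the iteration is
$$x_{k+1}=x_k-\eta_nT_n\sum_{j=1}^m w_{j,n}\,G_{j,k}+\sqrt{2\eta_nT_n}\,\omega_k,\tag{4}$$
where $G_{j,k}$ is a fresh stochastic gradient of $h_j$. The oracles are unbiased with locally bounded second moments. We allow two settings.

- In the *smooth case*, the gradients are locally Lipschitz and $G_{j,k}$ is taken at $x_k$. We set $p_*=(q+1)/2$, where $q$ is a degeneracy exponent of $h_1$. For $m=2$ this is Algorithm 1.
- In the *Lipschitz case*, the $h_j$ are only locally Lipschitz, and the oracle conditions hold almost everywhere. Here $G_{j,k}$ is taken at a uniformly random point of $\mathbb B(x_k,T_n)$, and $p_*=d$.

**Theorem 3.4 (Hierarchies and Nonsmooth Objectives).** *In either case, let the $h_j$ be tame and let $p>p_*$. Suppose that $\theta_{m,n}/n\to\infty$ and that $\log\theta_{j+1,n}/\log\theta_{j,n}\to0$ for $j<m$. Then, almost surely on the event that $(x_k)$ is bounded, there is a sink $S$ such that*
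$$\operatorname{dist}(x_k,S)\to0\quad\text{and}\quad|h_j(x_k)-h_j(S)|=\mathcal O(n/w_{j,n})\quad\text{for all }j.$$
*Every sink occurs as $S$ with positive probability.*

One admissible choice is $\theta_{j,n}=2^{n^{1/j}}$. The Lipschitz case covers, for instance, an $\ell_1$ objective above the empirical squared loss of a ReLU network.

## 4 Illustration

Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$, fix an even $\nu\ge8$, and consider
$$f(x)=-s,\qquad g(x)=\|x\|^\nu\Big(1-\Big[\frac{4\|y\|^2}{\|x\|^2}-2\Big]_+^3\Big)^2,\qquad g(0)=0.\tag{5}$$
The function $g$ is $C^2$ and semialgebraic, and $\operatorname{argmin}g=\{\|y\|=\sqrt3|s|\}$. Hence $f$ decreases linearly along rays in $\operatorname{argmin}g$ that start at the origin.

On the cone $\Sigma=\{\|y\|\le s\}$, however, $g(x)=\|x\|^\nu$. For every $\lambda>0$, the function $f+\lambda g$ has a strict local minimizer on the axis of $\Sigma$, and it tends to the origin as $\lambda\to\infty$. Any flow $\dot x=-\nabla f-\lambda(t)\nabla g$ with $\lambda(t)\ge0$ reads $\dot x=e_1-b(t)x$ on $\Sigma$, and therefore never leaves $\Sigma$. A different multiplier rule does not help such a flow.

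The same trap catches SDBGD. With exact gradients, it is the iteration $x_{k+1}=x_k-\eta_k(\nabla f+\hat\lambda_k\nabla g)(x_k)$, where
$$\hat\lambda_k=\frac{[\beta_k\|\nabla g(x_k)\|^2-\langle\nabla f(x_k),\nabla g(x_k)\rangle]_+}{\|\nabla g(x_k)\|^2+\rho_k}.$$

**Proposition 4.1 (Stationarity Without Selection).** *Fix an anytime schedule from [7], namely*
$$\eta_k=\eta_0(k+1)^{-a},\qquad\beta_k=\beta_0(k+1)^{3a-1},\qquad\rho_k=\rho_0(k+1)^{2a-2},$$
*with $a\in(0,1/3)$, $\beta_0\in(0,1)$ and $\eta_0,\rho_0>0$. There is a planar problem satisfying Assumptions 2.1 and 2.2, whose smoothness constants obey $\eta_0<(2L_f+4L_g)^{-1}$, with the following property. From an open set of initial points, SDBGD with exact gradients converges to a point from which $f$ decreases linearly along a segment in $\operatorname{argmin}g$.*

## 5 Conclusion

For tame objectives, bounded runs of a stochastic multiplier method almost surely select true local solutions, provided that the multiplier grows slowly and the noise is tied to it. The range of temperatures that works for all problems lies strictly between the logarithmic and the polynomial scales. The guarantee is local and asymptotic, and its constants depend on the problem and on the dimension.

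**Open Question.** Our analysis uses reversibility, which comes from injecting isotropic noise that dominates the oracle noise. This leaves the following question.

> *Can the oracle's own noise perform the selection when it is nondegenerate but anisotropic and state-dependent?*

## References

[1] M. M. Ahmadi, J. Cao, A. Mokhtari, E. Yazdandoost Hamedani. Stochastic dynamic barrier perturbed gradient methods for nonconvex simple bilevel optimization. arXiv:2607.10957, 2026.

[2] H. Attouch, R. Cominetti. A dynamical approach to convex minimization coupling approximation with the steepest descent method. *J. Differential Equations* 128, 1996.

[3] E. Boursier, S. Pesme, R.-A. Dragomir. A theoretical framework for grokking: interpolation followed by Riemannian norm minimisation. arXiv:2505.20172, 2025.

[4] A. Bovier, M. Eckhoff, V. Gayrard, M. Klein. Metastability in reversible diffusion processes I. *J. Eur. Math. Soc.* 6, 2004.

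[5] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.

[6] J. Cao, R. Jiang, E. Yazdandoost Hamedani, A. Mokhtari. On the complexity of finding stationary points in nonconvex simple bilevel optimization. arXiv:2507.23155, 2025.

[7] D. Cortild, M. Staudigl, J. Peypouquet, C. Cartis. Stochastic nonconvex bilevel optimization: improved rates without rare-visit assumption. arXiv:2609.06580, 2026.

[8] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[9] L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

[10] S. B. Gelfand, S. K. Mitter. Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.* 29, 1991.

[11] D. Geman, S. Geman, C. Graffigne, P. Dong. Boundary detection by constrained optimization. *IEEE Trans. Pattern Anal. Mach. Intell.* 12, 1990.

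[12] D. Gilbarg, N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[13] C. Gong, X. Liu, Q. Liu. Automatic and harmless regularization with constrained and lexicographic optimization: a dynamic barrier approach. *NeurIPS*, 2021.

[14] R. Holley, S. Kusuoka, D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.* 83, 1989.

[15] S. Kassing, S. Weissmann, L. Döring. Controlling the flow: stability and convergence for stochastic gradient descent with decaying regularization. arXiv:2505.11434, 2025.

[16] M. Larsson. Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840, 2026.

[17] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.

[18] R. Maulen-Soto, J. Fadili, H. Attouch. Tikhonov regularization for stochastic non-smooth convex optimization in Hilbert spaces. arXiv:2403.06708, 2024.

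[19] P. Mertikopoulos, N. Hallak, A. Kavis, V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. arXiv:2006.11144, 2020.

[20] C. Miller. Expansions of the real field with power functions. *Ann. Pure Appl. Logic* 68, 1994.

[21] M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.

[22] S. U. Stich, S. P. Karimireddy. The error-feedback framework. *J. Mach. Learn. Res.* 21, 2020.

[23] Y. Wang, L. Zhu. Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing. arXiv:2612.04186, 2026.

[24] Y. Zhang, P. Liang, M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*, 2017.

## Appendix A: Proofs

We work with the general iteration (4), and first localize it. Fix $R\ge3$. Multiply each $h_j$ by a smooth compactly supported function equal to one on $\mathbb B_{R+4}$, and answer queries outside this ball with exact gradients. This does not affect a run while it remains in $\mathbb B_{R+3}$. The objectives are now bounded and Lipschitz, the second moments are bounded, and in the smooth case the gradients are Lipschitz.

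Constants $C,c>0$ may depend on the problem, on $R$ and on the schedule. They do not depend on $n$, $k$ or the starting point. Epochs are always taken large.

Let $V_n=\sum_jw_{j,n}h_j$ and $\tau_n=N_n\eta_n$. In the smooth case, set $W_n=T_nV_n$ and $r_n=\sqrt{T_n}$. In the Lipschitz case, let $W_n(x)$ be the average of $T_nV_n$ over $\mathbb B(x,T_n)$, and set $r_n=T_n$. In both cases,
$$|W_n-T_nV_n|\le CT_n,\qquad\|\nabla W_n\|\le C,\qquad\operatorname{Lip}(\nabla W_n)\le CT_n/r_n^2\le C/T_n.\tag{6}$$
Regularity of the schedule gives
$$C^{-n}\le T_n\le2^{-n},\qquad T_n\le CT_{n+1},\qquad\lambda_n^p\le\tau_n\le2\lambda_n^p,\qquad\eta_n\tau_n\le2T_n^4.\tag{7}$$

Iteration (4) takes the form
$$x_{k+1}=x_k-\eta_n(\nabla W_n(x_k)+\Delta_k)+\sqrt{2\eta_nT_n}\,\omega_k,$$
where $\Delta_k$ is conditionally centered and has bounded conditional variance. Define times by $t_{k+1}=t_k+\eta_n$, so that epoch $n$ lasts $\tau_n$. We compare the iterates with the diffusion which, during epoch $n$, solves
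$$dX_t=-\nabla W_n(X_t)\,dt+\sqrt{2T_n}\,dB_t.\tag{8}$$

### A.1 Preliminary Results

We call a set or function *definable* if it is globally subanalytic. The restriction of a tame function to a closed ball is definable, and definability is preserved by first-order formulas. We use the following facts from [8, 9].

- **(T1)** A definable set has finitely many connected components, each definable and definably path-connected. From any point of its closure, some definable path enters the set immediately.
- **(T2)** A definable family of nonempty sets has a definable selection. A definable function of one variable is piecewise continuous and monotone, with a bounded number of pieces across a definable family.
- **(T3)** If $\phi(t,z)$ is definable, there is an integer $M$ such that, for every $z$, we have $\phi(t,z)<t^M$ for all large $t$. See also [20, Proposition 5.2].
- **(T4)** Let $(A_z)$ be a definable family of subsets of a ball. The relation "$x$ and $y$ lie in the same component of $A_z$" is definable. Such points are joined in $A_z$ by a path whose length is bounded uniformly in $x,y,z$.

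For (T4), Hardt triviality and triangulation provide a definable family of connecting paths, and (T2) bounds the variation of each coordinate.

In this subsection, $\theta=(\theta_1,\ldots,\theta_m)\in[1,\infty)^m$ is a free parameter, $w_j=\theta_j\cdots\theta_m$, and $V=\sum_jw_jh_j$. We call $\theta$ *$M$-separated* if $\theta_m\ge M$ and $\theta_j\ge\theta_{j+1}^M$ for all $j<m$.

For $m=1$, a property of $\theta$ holds *eventually* if it holds for all large $\theta_1$. For $m>1$, it holds eventually if the statement "it holds for all large $\theta_1$" holds eventually in $(\theta_2,\ldots,\theta_m)$. This notion is stable under finite conjunctions.

**Lemma A.1 (Separation of Scales).** *A definable property that holds eventually holds at every $M$-separated $\theta$, for some $M$.*

*Proof.* The case $m=1$ is immediate. For $m>1$, let $P'$ be the set of $\theta'=(\theta_2,\ldots,\theta_m)$ such that the property holds for all large $\theta_1$. On $P'$, let $\phi(\theta')$ be the infimum of the valid thresholds for $\theta_1$, and set $\phi=0$ elsewhere.

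By (T3), there is $M_1$ such that the definable property "$\theta'\in P'$ and $\phi(\theta')<\theta_2^{M_1}$" holds eventually. By induction it holds for all $M_2$-separated $\theta'$. Take $M=\max(M_1,M_2)$. ∎

For a compact definable set $K$, local solutions and sinks *of $K$* are defined using neighborhoods relative to $K$.

**Lemma A.2 (Spurious Wells Are Shallow).** *Let $h$ be continuous and definable on a compact definable set $K$. Then $K$ has finitely many sinks, and they are definable and pairwise disjoint. Moreover, the following holds eventually: every $x\in K$ is joined to a sink by a path in $\{y\in K\colon V(y)\le V(x)+m\}$.*

*Proof.* The set of local solutions is definable. Along a definable path in this set, $h_1$ has a local minimum at every point, so it is constant by (T2). The same argument then applies in turn to $h_2,\ldots,h_m$. Hence $h$ is constant on each component of the set. A sink is open and closed in the component containing it, so it equals that component. This proves the first claim. Applied to $h_1$ alone, the argument shows that $h_1$ has finitely many local minimum values $c_1,\ldots,c_N$ on $K$.

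We record two ways of reaching a sink.

**(a)** *Every $y\in K$ is joined to a sink within $\{h_1\le h_1(y)\}$.* Let $P$ be the component of this compact set that contains $y$. Let $P^*$ be the compact set of lexicographic minimizers of $h$ on $P$, and let $S$ be a component of $P^*$. A small neighborhood of $S$ meets no other component of the sublevel set or of $P^*$. Any point $z$ of this neighborhood with $h(z)\preceq h(S)$ thus lies in $P$, hence in $P^*$, hence in $S$. So $S$ is a sink.

**(b)** *If $y$ is not a local minimizer of $h_1$, it is joined to a sink by a path on which $h_1<h_1(y)$ except at the start.* Enter $\{h_1<h_1(y)\}$ using (T1), and then apply (a).

We prove the last claim by induction on $m$. The case $m=1$ is (a). For $m>1$, write $V=w_1h_1+V'$ and $K_i=K\cap\{h_1=c_i\}$. Fix $(\theta_2,\ldots,\theta_m)$ such that the claim holds for $(h_2,\ldots,h_m)$ on every $K_i$. It suffices to prove the claim for all large $w_1$.

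*Step 1: a fixed starting point.* We show that every $x_*\in K$ is joined to a sink by a path on which
$$(h_1,V')\preceq\big(h_1(x_*),\,V'(x_*)+m-1\big).\tag{9}$$
If $x_*$ is not a local minimizer of $h_1$, use (b). Otherwise $x_*$ belongs to some $K_i$. By the induction hypothesis, it is joined within $K_i\cap\{V'\le V'(x_*)+m-1\}$ to a sink $S'$ of $(h_2,\ldots,h_m)$ on $K_i$. If every point of $S'$ is a local minimizer of $h_1$ on $K$, then $S'$ is a sink of $h$ on $K$. If not, move within $S'$ to a point that is not a local minimizer, and apply (b).

On the compact part of this path where $V'\ge V'(x_*)+m-\frac12$, relation (9) keeps $h_1$ uniformly below $h_1(x_*)$. On the rest, $h_1\le h_1(x_*)$. Therefore, for all large $w_1$, we have $V\le V(x_*)+m-\frac12$ on the whole path.

*Step 2: uniformity.* By (T4), the set of $w_1$ for which the claim fails is definable. Suppose it is unbounded. By (T2), there is a definable curve $x(t)$, $t\ge t_0$, such that the claim fails at $x(t)$ when $w_1=t$. After increasing $t_0$, the curve extends continuously to $[t_0,\infty]$, the function $h_1$ is monotone along it, and $V'$ oscillates by at most $\frac12$ along it.

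Let $x_*\in\{x(t_0),x(\infty)\}$ be an endpoint at which $h_1$ is smallest. Following the curve from $x(t)$ to $x_*$ does not increase $h_1$, so it raises $V$ by at most $\frac12$. Now continue along the path of Step 1, which does not depend on $t$. For large $t$, the total rise is at most $m$. This is a contradiction. ∎

From now on, $K=\overline{\mathbb B}_{R+3}$. In each sink $S$ of $K$ pick a point $z_S$, taking $z_S\in\partial K$ if $S$ meets $\partial K$. We call the remaining sinks *interior*; they are sinks in $\mathbb R^d$. For each interior sink, fix a closed $\delta$-neighborhood $U_S\subset K$, with $\delta\le1$, that contains no other $z_{S'}$ and satisfies $h\succ h(S)$ on $U_S\setminus S$.

**Lemma A.3 (Residual Bound).** *Let $S$ be an interior sink, and set $D=\sum_jw_j|h_j-h_j(S)|$. If $M$ is large and $\theta$ is $M$-separated, then*
$$\tfrac12D-m\le V-V(S)\le D\quad\text{on }U_S.\tag{10}$$

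*Proof.* Normalize $h(S)=0$. The upper bound is clear.

We first show that if $h\succeq0$ on a compact definable set $A$, then eventually $V\ge-m$ on $A$. This is immediate for $m=1$. For $m>1$, write $V=w_1h_1+V'$. By induction, eventually $V'\ge-(m-1)$ on $A\cap\{h_1=0\}$. For such parameters, $h_1$ is bounded away from zero on the compact set $A\cap\{V'\le-m\}$, and it is nonnegative on $A$. Hence $V\ge-m$ on $A$ for large $w_1$.

By Lemma A.1, $V\ge-m$ on $U_S$ for all $M_0$-separated parameters, for some $M_0$. Given $x\in U_S$, replace $w_j$ by $w_j(1-\frac12\operatorname{sign}h_j(x))$. This changes each $\theta_j$ by a factor of at most three, so the new parameters are $M_0$-separated if $M$ is large. Evaluating at $x$ gives $V(x)-\frac12D(x)\ge-m$. ∎

Given $p>p_*$, we now fix $M$ so that every $M$-separated $\theta$ has the following properties.

- **(S1)** Each $x\in K$ is joined to some $z_S$ by a path of length at most $C$ on which $V\le V(x)+m$.
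- **(S2)** Inequality (10) holds for every interior sink.
- **(S3)** $w_2\le\theta_1$ and $w_1^{p_*}\le\theta_1^{(p+p_*)/2}$.

Property (S1) follows from Lemmas A.1 and A.2 and (T4), since $V$ is constant on sinks. Property (S3) follows from $w_2\le\theta_1^{(m-1)/M}$. The number $M$ depends only on the objectives, $R$, $p$ and $p_*$.

### A.2 Descent Analysis and Discretization

In the next two lemmas, $X$ solves (8) with $n$ fixed, and we drop this index from $W,T,r,\tau$.

**Lemma A.4 (No Climbing).** *For any regular schedule, there is $H_0$ with the following property. From any $x\in\mathbb B_{R+2}$, with probability at least $1-2^{-n}$,*
$$W(X_t)\le W(x)+H_0nT$$
*for all $t\le\tau$ up to the exit time from $\mathbb B_{R+2}$.*

*Proof.* Let $H\ge1$, and cover $[0,\tau]$ by intervals of length $T$. On one such interval, (6) bounds the change of $W(X_t)$ by $CT$ plus $C\sqrt T$ times the largest Brownian increment. This exceeds $HT/2$ with probability at most $Ce^{-H}$.

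It remains to control the grid times. Let $E=\{y\in\overline{\mathbb B}_{R+2}\colon W(y)\ge W(x)+HT/2\}$. Fix $j\ge1$, and set $\psi(y)=\mathbb P_y(X_{(j-1)T}\in E)$.

By Girsanov's theorem, the law of $X$ on $[0,T]$ has a density with respect to that of $x+\sqrt{2T}B$. The second moment of this density is at most $\exp(\sup\|\nabla W\|^2/2)\le C$. The Cauchy–Schwarz inequality and $\psi^2\le\psi$ give
$$\mathbb P_x(X_{jT}\in E)^2\le CT^{-d}\!\int\psi(y)\,e^{-\|y-x\|^2/(4T^2)}dy\le CT^{-d}\!\int\psi(y)\,e^{-(W(y)-W(x))/T}dy.$$
The second step uses $W(y)-W(x)\le C\|y-x\|$.

The measure $e^{-W/T}dy$ is invariant, so the last integral equals $\int_Ee^{-(W(y)-W(x))/T}dy\le Ce^{-H/2}$. A union bound shows that a rise of more than $HT$ has probability at most $C\tau T^{-1-d/2}e^{-H/4}$. By (7), it suffices to take $H=H_0n$ with $H_0$ large. ∎

Choose $R'\in(R+1,R+2)$ different from every $\|z_S\|$. For large $n$, the domain
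$$\Omega_n=\mathbb B_{R'}\setminus\bigcup_S\overline{\mathbb B}(z_S,4r_n)$$
has smooth boundary, and only balls belonging to interior sinks meet $\mathbb B_{R'}$.

**Lemma A.5 (Hitting Time).** *Suppose that $(\theta_{j,n})_j$ is $M$-separated. From any starting point, the exit time $\sigma$ from $\Omega_n$ satisfies $\mathbb E[\sigma]\le CT^{-p_*}$.*

*Proof.* *Step 1: time spent in one small ball.* Let $x\in\Omega_n$ satisfy $\|\nabla W(x)\|\le CT/r$. We claim that, from any starting point,
$$\mathbb E\int_0^\sigma\mathbf 1_{\mathbb B(x,r)}(X_t)\,dt\le Cr/T.\tag{11}$$

Measure length in units of $r$ and time in units of $r^2/T$. The generator becomes $\mathcal L=\Delta-\nabla Q\cdot\nabla$, where $Q=(W-W(x))/T$. By (6), $\nabla Q$ is $C$-Lipschitz. Both $Q$ and $\nabla Q$ are bounded by $C$ on $\mathbb B(x,4)$. Write $d\pi=e^{-Q}dy$.

Take a smooth $\phi$ with $\mathbf 1_{\mathbb B(x,1)}\le\phi\le\mathbf 1_{\mathbb B(x,2)}$. Let $F\ge0$ be the classical solution of $-\mathcal LF=\phi$ in $\Omega_n$ with zero boundary values, extended by zero. By Itô's formula, $F(y)=\mathbb E_y\int_0^\sigma\phi(X_t)dt$. Thus (11) will follow from $\sup F\le C/r$.

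By (S1) and (6), there is a chain $x=a_0,\ldots,a_J=z_S$ with
$$\|a_{i+1}-a_i\|\le1,\qquad Q(a_i)\le C,\qquad J\le C/r.$$
After deleting points, we may assume that $\|a_i-a_j\|>1$ whenever $|i-j|\ge2$. The balls $O_i=\mathbb B(a_i,4)$ then have bounded overlap.

Let $F_i$ be the $\pi$-average of $F$ on $O_i$, so that $F_J=0$. On $O_i$, the function $Q$ differs by at most $C$ from an affine function plus $\|y-a_i\|^2/2$. A Gaussian with identity covariance, restricted to a convex set, has Poincaré constant at most one [5]. Comparing densities gives
$$\int_{O_i}(F-F_i)^2d\pi\le C\int_{O_i}\|\nabla F\|^2d\pi.\tag{12}$$

The linear part of $Q$ at $a_i$ averages to zero on $\mathbb B(a_i,1)$. Jensen's inequality therefore gives $\pi(\mathbb B(a_i,1))\ge c$. This ball lies in $O_i\cap O_{i+1}$, so (12) yields
$$(F_i-F_{i+1})^2\le C\int_{O_i\cup O_{i+1}}\|\nabla F\|^2d\pi.$$

Set $\mathcal E=\int\|\nabla F\|^2d\pi$. Summing along the chain gives $F_0^2\le CJ\mathcal E$. Integration by parts gives $\mathcal E=\int\phi F\,d\pi\le CF_0$. Hence $F_0\le CJ$ and $\mathcal E\le CJ$, and (12) gives $\|F\|_{L^2(O_0)}\le CJ$.

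Now $\mathcal LF\ge-1$ in $\Omega_n$, the function $F$ vanishes on $\partial\Omega_n$, and the drift is bounded on $O_0$. The local maximum principle up to the boundary [12, Theorem 9.26] gives
$$\sup_{\mathbb B(x,2)}F\le C\big(\|F\|_{L^2(O_0)}+1\big)\le CJ.$$
In the rest of $\Omega_n$ we have $\mathcal LF=0$, so the same bound holds everywhere. This proves (11).

*Step 2: summation.* We return to the original units. In the Lipschitz case, (11) applies at every point. Covering $\Omega_n$ by $Cr^{-d}$ balls gives $\mathbb E[\sigma]\le CT^{-d}$.

In the smooth case, let $L\ge1$ bound $\operatorname{Lip}(\nabla W_n)$ for all $n$, and set $Z=\{x\in\Omega_n\colon\|\nabla W(x)\|^2\le2LdT\}$. By (S3),
$$\|\nabla W-\nabla h_1\|\le C/\lambda_n\le Cr.$$
Hence $Z$ is covered by $Cr^{-q}$ balls of radius $r$ centered in $Z$. By (11), the expected time spent in $Z$ is at most $Cr^{1-q}/T=CT^{-p_*}$.

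We have $\mathbb E[\sigma]<\infty$, since the diffusion is nondegenerate and $\Omega_n$ is bounded. Itô's formula, applied to mollifications of $W$, gives
$$\mathbb E\int_0^\sigma\|\nabla W(X_t)\|^2dt\le C+LdT\,\mathbb E[\sigma].$$
The expected time spent outside $Z$ is therefore at most $C/T+\frac12\mathbb E[\sigma]$. Adding the two bounds and using $p_*\ge1$ completes the proof. ∎

We compare the iterates with (8) in relative entropy, as in [21]. To allow a single sample per step, we first filter the oracle error out of the iterates, in the manner of error-feedback analyses [22].

**Lemma A.6 (Discretization).** *Take any regular schedule. Start the iterates and $X$ from the same point, at an index $k_0$ of epoch $n_0$. There is a continuous process $Y$ such that:*

1. *the laws of $Y$ and $X$ on $[t_{k_0},\infty)$ are within total variation distance $C2^{-n_0/2}$;*
2. *with probability at least $1-C2^{-n_0}$, we have $\|Y_t-x_k\|\le T_n$ for all $k\ge k_0$ and $t\in[t_k,t_{k+1}]$.*

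*Proof.* Realize $\sqrt{\eta_n}\,\omega_k$ as $B_{t_{k+1}}-B_{t_k}$. Set $u_{k_0}=0$ and $u_{k+1}=(1-\eta_n)u_k-\eta_n\Delta_k$. For $t\in[t_k,t_{k+1}]$, define
$$Y_t=x_k-u_k-(t-t_k)\big(\nabla W_n(x_k)-u_k\big)+\sqrt{2T_n}(B_t-B_{t_k}).$$
At $t_{k+1}$ this equals $x_{k+1}-u_{k+1}$, so $Y$ is continuous.

Conditionally on the first $k$ steps,
$$\mathbb E_k\|u_{k+1}\|^2\le(1-\eta_n)\|u_k\|^2+C\eta_n^2.\tag{13}$$
Thus $\mathbb E\|u_k\|^2$ is bounded, and at the end of epoch $n$ it is at most $Ce^{-\tau_n}+C\eta_n\le C\eta_n$. Since $\eta_{n-1}\le C\eta_n$, we obtain $\mathbb E\|u_k\|^2\le C\eta_n$ throughout epoch $n$. It follows that $\mathbb E\|Y_t-x_k\|^2\le C\eta_n$ on $[t_k,t_{k+1}]$.

The process $Y$ solves (8) with the additional drift
$$\delta_t=\nabla W_n(Y_t)-\nabla W_n(x_k)+u_k.$$
This drift is adapted to the Brownian filtration enlarged by all oracle samples, and (6) gives $\mathbb E\|\delta_t\|^2\le C\eta_n/T_n^2$.

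Adding an adapted drift $v$ to a Brownian motion costs at most $\frac12\mathbb E\int\|v_t\|^2dt$ in relative entropy [17, Proposition 1]. Applying the solution map of (8), and then (7), we get
$$\operatorname{KL}(Y\,\|\,X)\le C\sum_{n\ge n_0}\tau_n\eta_nT_n^{-3}\le C2^{-n_0}.$$
Pinsker's inequality gives the first claim.

For the second claim, note that
$$\|Y_t-x_k\|\le2\|u_k\|+C\eta_n+\sqrt{2T_n}\|B_t-B_{t_k}\|.$$
By (13), $\|u_k\|^2$ plus $C\eta_n^2$ times the number of remaining steps is a nonnegative supermartingale within epoch $n$. Hence $\|u_k\|$ exceeds $T_n/6$ during this epoch with probability at most $C\eta_n\tau_n/T_n^2$. By a fourth-moment bound, the Brownian term exceeds $T_n/3$ at some step of the epoch with probability at most $CN_n\eta_n^2/T_n^2$. Both probabilities are $\mathcal O(T_n^2)$, and summing over $n$ concludes. ∎

### A.3 Proof of Theorems 3.1 and 3.4 and Corollary 3.2

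#### A.3.1 Convergence to a Sink

We use only that $(\theta_{j,n})_j$ is $M$-separated for large $n$, and that $\theta_{m,n}/n\to\infty$. Under the hypotheses of the theorems, this holds for every $R$.

Start $X$ in $\overline{\mathbb B}_R$ at the beginning of a late epoch $n_0$, and follow it until it leaves $\mathbb B_{R'}$. Let $\sigma_n$ be the first time in epoch $n$ at which $X\notin\Omega_n$. By Lemma A.5, (S3) and the Markov property, this time fails to exist with probability at most $2\exp(-c\lambda_n^{(p-p_*)/2})$.

Apply Lemma A.4 at the start of each epoch and at $\sigma_n$, and recall (6). With probability at least $1-C2^{-n_0}$, the following hold in every epoch $n\ge n_0$, up to the exit from $\mathbb B_{R'}$.

- **(i)** The time $\sigma_n$ exists.
- **(ii)** $V_n(X_t)$ exceeds its value at the start of the epoch by at most $Cn$.
- **(iii)** After $\sigma_n$, it exceeds $V_n(X_{\sigma_n})$ by at most $Cn$.

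We work on this event. Suppose that $X_{\sigma_n}\in\overline{\mathbb B}(z_S,4r_n)$, and put $D_n=\sum_jw_{j,n}|h_j-h_j(S)|$. Then $D_n(X_{\sigma_n})\le C$. In the Lipschitz case, this follows from $w_{1,n}r_n=1$. In the smooth case, it follows from $\nabla h_1(z_S)=0$, from $w_{1,n}r_n^2=1$, and from $w_{2,n}r_n\le1$, which holds by (S3).

As long as $X$ stays in $U_S$, property (iii) and (10) give $D_n(X_t)\le C_1n$ for the rest of epoch $n$. Regularity gives $D_{n+1}\le CD_n$. Then (ii) and (10) give $D_{n+1}(X_t)\le C_2n$ throughout epoch $n+1$.

On $\partial U_S$, compactness gives $D_{n+1}\ge D_n\ge c\,\theta_{m,n}$, which exceeds both bounds for large $n$. So $X$ cannot leave $U_S$, and the ball reached at time $\sigma_{n+1}$ is again centered at $z_S$. The argument restarts there with the same constants.

By induction, either $X$ leaves $\mathbb B_{R'}$, or there is an interior sink $S$ such that
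$$X_t\in U_S\quad\text{and}\quad D_n(X_t)\le Cn\quad\text{in all epochs }n>n_0.\tag{14}$$
In the latter case $h(X_t)\to h(S)$. Since $U_S$ is compact and $h=h(S)$ holds there only on $S$, it follows that $\operatorname{dist}(X_t,S)\to0$.

By Lemma A.6, the same alternative holds for $Y$, together with $\|Y_t-x_k\|\le T_n$, outside an event of probability $C2^{-n_0/2}$. If the iterates remain in $\overline{\mathbb B}_R$, then $Y$ remains in $\mathbb B_{R'}$ and satisfies (14). As $D_n$ is $C/T_n$-Lipschitz, we obtain $D_n(x_k)\le Cn$ and $\operatorname{dist}(x_k,S)\to0$.

Consider the event that the original iterates stay in $\overline{\mathbb B}_R$ from epoch $n_0$ onward, but the conclusion of Theorem 3.4 fails. We have shown that it has probability at most $C2^{-n_0/2}$. These events increase with $n_0$, so all of them are null. The conclusion therefore holds almost surely on $\{\limsup\|x_k\|<R\}$. It remains to let $R$ range over the integers.

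#### A.3.2 Every Sink Occurs

Given a sink $S$, take $R$ with $S\subset\mathbb B_{R-2}$. The first iterate of epoch $n_0$ has an everywhere positive density, so it lies in $\mathbb B(z_S,4r_{n_0})$ with positive probability. From there, the argument above keeps $X$ in $U_S\subset\mathbb B_{R-1}$ and gives (14), with probability tending to one as $n_0\to\infty$. Lemma A.6 transfers this to the iterates. This completes the proof of Theorem 3.4.

#### A.3.3 Boundedness and Polynomial Rates

Let Assumption 2.2 hold, and take any regular schedule. Choose $R_0$ such that $\|\nabla g\|$ is bounded away from zero outside $\mathbb B_{R_0}$. By smoothness of $g$, for large $k$ and $x_k\notin\mathbb B_{R_0}$,
$$\mathbb E_k[g(x_{k+1})]\le g(x_k)-\frac{\eta_n}2\|\nabla g(x_k)\|^2+C\eta_n(\lambda_n^{-2}+\eta_n+T_n)\le g(x_k)-c\eta_n.$$
Since $g$ is bounded below and the step-sizes have infinite sum, the iterates almost surely visit $\mathbb B_{R_0}$ infinitely often.

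Choose $R$ such that $g\ge1+\sup_{\mathbb B_{R_0}}g$ outside $\mathbb B_{R-2}$. Start $X$ from a visit to $\mathbb B_{R_0}$ in epoch $n_0$ or later. By Lemma A.4 and $|W_n-g|\le C/\lambda_n$, with probability $1-o(1)$ the value $g(X_t)$ rises by at most
$$C\sum_{n\ge n_0}(nT_n+\lambda_n^{-1})=o(1).$$
On this event $X$ stays in $\mathbb B_{R-2}$. Applying Lemma A.6 and letting $n_0\to\infty$ gives $\limsup\|x_k\|<R$ almost surely. This completes the proof of Theorem 3.1.

The radius $R$ does not depend on the schedule. Take the corresponding $M$, and set $\alpha_0=1/M$. Section A.3.1 then applies to $\theta_n=\lambda_n^\alpha$ for all $0<\alpha\le\alpha_0$. In epoch $n$ we have $k\asymp\lambda_n^{p+(1+\alpha)(p+4)}$, so the bounds (3) are polynomial in $k$. This proves Corollary 3.2. ∎

## Appendix B: Counterexamples

Fix a $C^2$ semialgebraic function $\chi\colon\mathbb R^d\to[0,1]$ that equals one on $\overline{\mathbb B}_1$ and vanishes outside $\mathbb B_2$. For $C^2$ semialgebraic $f$ and $g\ge0$, the *truncation* of $(f,g)$ is the pair $(\chi f,\ \chi g+(1-\chi)\|x\|^2)$. It satisfies Assumptions 2.1 and 2.2, and agrees with $(f,g)$ on the unit ball.

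### B.1 Proof of Theorem 3.3

In cases 2 and 3, we show that the diffusion (8) converges to the origin with probability $1-o(1)$, when started in a suitable open set at the beginning of a late epoch $n_0$. The first iterate of that epoch has positive density. Lemma A.6 then gives $x_k\to0$ with positive probability.

**Too Hot.** Suppose that $\theta_n\le An$ infinitely often, and choose $\delta>0$ with $5\delta^2A<(p-1)\log2$. Take
$$g(x)=[\|x\|-1]_+^2,\qquad f(x)=\delta\sqrt{1+\|x\|^2}.$$
The origin is the only local solution.

A late epoch $n$ contains at least $\lambda_n^{p-1}/4$ disjoint blocks of $\lceil\lambda_n/\eta_n\rceil$ steps. While the iterates are in $\mathbb B_1$, the total drift over a block is at most $2\delta$. The first coordinate of the total noise is a centered Gaussian of variance at least $2/\theta_n$. It exceeds $3\delta$ with probability at least $ce^{-5\delta^2\theta_n}$.

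These events are independent, and their probabilities have infinite sum. Almost surely infinitely many of them occur, which is incompatible with $x_k\to0$.

**Too Cold.** Suppose that $\theta_n\ge\lambda_n^\alpha$ for large $n$, with $\alpha>0$. Take the truncation of (5) with $\nu-1>1/\alpha$. Set $\varrho_n=\lambda_n^{-1/(\nu-1)}$, so that $\theta_n\varrho_n$ grows exponentially. For $\varrho_nz\in\Sigma\cap\mathbb B_1$,
$$W_n(\varrho_nz)=\varrho_n^\nu\psi(z),\qquad\psi(z)=\|z\|^\nu-\langle z,e_1\rangle.$$

The convex function $\psi$ has the unique minimizer $z^*=ae_1$, where $a=\nu^{-1/(\nu-1)}$, with value $\psi^*=-(1-1/\nu)a$. On $\partial\Sigma$ we have
$$\psi\ge2^{-\nu/(2\nu-2)}\psi^*\ge-a/\sqrt2.$$
A change of epoch multiplies $Z_t=X_t/\varrho_n$ by $\kappa=2^{1/(\nu-1)}$, and
$$\psi(\kappa z^*)=-\kappa(1-2/\nu)a\le-3a/4<-a/\sqrt2.$$
We may thus choose $\delta>0$ such that $E=\{\psi\le\psi^*+2\delta\}$ satisfies
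$$E\cup\kappa E\subset\operatorname{int}\Sigma\cap\{\psi<-a/\sqrt2-\delta\}.$$

Suppose that $Z$ starts epoch $n$ in $E\cup\kappa E$. The rise of $\psi(Z_t)$ permitted by Lemma A.4 is $H_0n/(\theta_n\varrho_n)\le\delta$. On the event of that lemma, $Z$ therefore remains in $\operatorname{int}\Sigma\cap\{\psi<0\}\subset\mathbb B_1$.

While $Z$ lies in $\Sigma\cap\{\psi^*+\delta\le\psi\le0\}$, we have
$$\|\nabla W_n\|^2\ge c\lambda_n^{-2},\qquad T_n\Delta W_n\le\frac{C\lambda_n^{-2}}{\theta_n\varrho_n}.$$
By Itô's formula, the expected time to leave this region is at most $C\varrho_n^\nu\lambda_n^2\le C\lambda_n$. So $Z$ reaches $\{\psi\le\psi^*+\delta\}$ during the epoch, except with additional probability $C\lambda_n^{1-p}$. A second application of Lemma A.4 keeps it in $E$ until the epoch ends.

The next epoch then starts in $\kappa E$. The failure probabilities are summable. Hence, starting from $\varrho_{n_0}\operatorname{int}E$, with probability $1-o(1)$ we have $\|X_t\|\le\varrho_n$ in all later epochs.

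**Too Fast.** Take the truncation of
$$f(x)=-s,\qquad g(x)=\|x\|^{2\nu}\|y\|^2.$$
Near the origin, $\operatorname{argmin}g$ is the $s$-axis. Set $\gamma=(\nu-1)(d-1)$ and $b=(\gamma-2)/(2\nu+2)$. Since $b\to(d-1)/2$ as $\nu\to\infty$, we can fix an integer $\nu$ with $1+b>p$. In particular, $\gamma>2$.

Let $v=\|y\|^2/\|x\|^2$ and $\Phi=\|x\|^\gamma e^{-\gamma\nu v/2}$. Then $\Phi\in C^2$ and $\Phi\asymp\|x\|^\gamma$. The identities
$$\langle x,\nabla v\rangle=0,\qquad\|\nabla v\|^2=\frac{4v(1-v)}{\|x\|^2},\qquad\Delta v=\frac{2(d-1)-2dv}{\|x\|^2}$$
and $\gamma+d-2-\nu(d-1)=-1$ give
$$\langle\nabla\Phi,\nabla g\rangle\ge2\gamma v\|x\|^{2\nu}\Phi,\qquad\Delta\Phi\le\frac{-\gamma+Cv}{\|x\|^2}\Phi,\qquad\|\nabla\Phi\|\le\frac{C\Phi}{\|x\|}.$$
The generator $\mathcal L_n$ of (8) therefore satisfies, on $\mathbb B_1$,
$$\mathcal L_n\Phi\le\frac{T_n\Phi}{\|x\|^2}\Big(-\gamma+C\theta_n\|x\|+v\big(C-2\gamma\|x\|^{2\nu+2}/T_n\big)\Big).$$
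The last term is positive only if $\|x\|^{2\nu+2}\le CT_n$. Hence, for large $n$,
$$\mathcal L_n\Phi\le-T_n\Phi+CT_n^{1+b}\quad\text{when }\|x\|\le\frac1{n\theta_n}.\tag{15}$$

Start in $\{\Phi<T_{n_0}^b\}$. Kill $X$ as soon as $\|X_t\|\ge1/(n\theta_n)$ in the current epoch $n$. Let $\phi_n$ be the expectation of $\Phi(X)$ at the start of epoch $n$, restricted to paths that survived the earlier epochs.

Since $\theta_n=2^{o(n)}$ and $p>1$, the product $T_n\tau_n$ grows exponentially. Itô's formula and (15) give
$$\phi_{n+1}\le e^{-T_n\tau_n}\phi_n+CT_n^b\le CT_{n+1}^b.$$
By optional stopping, the probability of being killed in epoch $n$ is at most
$$C(n\theta_n)^\gamma\big(\phi_n+\tau_nT_n^{1+b}\big)\le2^{-(1+b-p)n+o(n)}.$$
This is summable, and surviving paths converge to the origin.

The final equivalence in Theorem 3.3 follows from these three cases and Theorem 3.1. ∎

### B.2 Proof of Proposition 4.1

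Let $(\hat f,\hat g)$ be the truncation of (5), with $d=2$ and $\nu\ge1/a$. Set
$$f(x)=R\hat f(x/R),\qquad g(x)=c_0R^2\hat g(x/R).$$
Then $L_f=\mathcal O(1/R)$ and $L_g=\mathcal O(c_0)$. We first choose $c_0$ small and then $R$ large, so that the step-size restriction holds and $\eta_0c_0\nu\le\frac12$.

Let $x_k\in\Sigma\setminus\{0\}$ satisfy $\|x_k\|_1\le R$. Write $\varphi\in[0,\pi/4]$ for its angle with $e_1$, and $G=\|\nabla g(x_k)\|=c_0\nu R^{2-\nu}\|x_k\|^{\nu-1}$. The update is
$$x_{k+1}=\Big(1-\frac{\eta_kb_k}{\|x_k\|}\Big)x_k+\eta_ke_1,\qquad b_k=\frac{\beta_kG^3+G^2\cos\varphi}{G^2+\rho_k}\le G+\min\Big(1,\frac{G^2}{\rho_k}\Big).$$

We claim that $\eta_kb_k\le\|x_k\|$. The choice of $c_0$ gives $\eta_kG\le\|x_k\|/2$, which settles the case $\|x_k\|\ge2\eta_k$. Otherwise, since $a\nu\ge1$,
$$\frac{\eta_kG^2}{\rho_k\|x_k\|}\le CR^{4-2\nu}\frac{\eta_k^{2\nu-2}}{\rho_k}\le CR^{4-2\nu}\le\frac12,$$
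where $C$ does not depend on $R$. This proves the claim, and hence $x_{k+1}\in\Sigma\setminus\{0\}$.

On $[0,\pi/4]$, both $\cos\varphi+\sin\varphi$ and $\cos\varphi\,(\cos\varphi+\sin\varphi)$ are at least one. Therefore
$$\|x_{k+1}\|_1-\|x_k\|_1=\eta_k\big(1-b_k(\cos\varphi+\sin\varphi)\big)\le\eta_k\frac{\rho_k-\beta_kG^3}{G^2+\rho_k}.\tag{16}$$
The right side is always at most $\eta_k\le R/2$. For large $R$, it is nonpositive when $\|x_k\|_1\ge R/2$, because then $G\ge c_0\nu4^{1-\nu}R$, while $\rho_k/\beta_k$ is decreasing. By induction, all iterates remain in $\Sigma\cap\{\|x\|_1\le R\}$.

Finally, fix $\varepsilon>0$. Since $\rho_k/\beta_k\to0$, the right side of (16) is at most $-c_\varepsilon\eta_k\beta_k$ whenever $k$ is large and $\|x_k\|_1\ge\varepsilon$. As $\sum_k\eta_k\beta_k=\infty$ and $\eta_k\to0$, we obtain $\limsup\|x_k\|_1\le\varepsilon$. Thus $x_k\to0$, while $f$ decreases linearly from the origin along the part of the ray $\{y=\sqrt3s,\ s\ge0\}$ inside $\mathbb B_R$, which lies in $\operatorname{argmin}g$. ∎
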